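\documentclass[]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\T}{\mathrm{T}}
\newcommand{\ti}[1]{\tilde{#1}}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the input-output linearization and decoupling theorem
for mechanical control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We give a short, self-contained proof of a theorem of Nowicki and Respondek.
The theorem concerns smooth square mechanical control systems with
configuration outputs. It characterizes those that can be input-output
linearized and decoupled, locally in the configuration and globally in the
velocity, by transformations preserving the mechanical structure. We obtain
both implications by comparing coefficients in the chain rule for a second time
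derivative, and we prove independence of the new coordinates by linear algebra
at a single point. No Lie brackets, feedback invariance or transformation rules
for Christoffel symbols are used. The only result quoted is the inverse
function theorem.

\section{Introduction}

In this paper, we give a simpler proof of the main theorem of Nowicki and
Respondek \cite{NR}, which solves the problem of mechanical input-output
linearization and decoupling (the MIOLD-problem). Its classical model concerns
the system
\begin{equation}
\label{eq:cs}
\dot z=F(z)+\sum_{r=1}^m G_r(z)u_r,\qquad y=h(z)\in\mathbb{R}^m .
\end{equation}
This system has vector relative degree $(\rho_1,\ldots,\rho_m)$ on an open set
if, on that set, $L_{G_r}L_F^kh_\ell=0$ for $k\leq\rho_\ell-2$ and the matrix
$\mathbb{D}=(L_{G_r}L_F^{\rho_\ell-1}h_\ell)$ is invertible. A local change of
coordinates and a static feedback then turn its input-output relation into $m$
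separate chains of integrators; see \cite{FW,Gil} for linear systems and
\cite{Isi,NvdS} for nonlinear ones.

For a mechanical system one wants these transformations to respect the
splitting of the state into configurations and velocities; compare \cite{NR1}
for systems without outputs. It is shown in \cite{NR} that, for smooth square
systems with configuration outputs, this is locally possible exactly when two
conditions hold. The first, (MR1), is a relative degree condition on the
configuration manifold. The second, (MR2), asks that certain differentials be
covariantly constant.

The proof in \cite{NR} is the only one known to us. For necessity, it checks
the conditions on the normal form and shows that they are invariant. This uses
the action of feedback on the connection and a textbook result on its action on
iterated Lie derivatives. For sufficiency, it quotes the independence of these
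Lie derivatives, whose textbook proof uses iterated Lie brackets
\cite[Section 5.1]{Isi}, and then computes Christoffel symbols in the new
coordinates. We address two questions.
\begin{enumerate}[Q1.]
\item Can the conditions be read directly from the normal form, with no
invariance argument and no change of Christoffel symbols?
\item Does the mechanical structure give an elementary reason for the
independence of the new coordinates?
\end{enumerate}
Both answers are positive. The conditions are what one obtains by comparing
coefficients in formula \eqref{eq:key} below. Moreover, (MR2) implies that a
linear relation among the differentials at one point can be shifted along the
chains, and (MR1) forbids it to reach their ends.

The theorem, the coordinates and the feedback are those of \cite{NR}. Formula
\eqref{eq:key} is the chain rule, and an instance of it appears in \cite{NR},
after the proof, as the expression for the feedback. Differentiating outputs
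along second-order equations, without passing to a state-space form, is
familiar in robotics; see for example \cite{DL}. Shifting a linear relation is
a standard device for linear systems. Our contribution is to base both
implications on \eqref{eq:key}, and to observe that (MR2) makes the linear
device work for the nonlinear system.

Section \ref{sec:PF} states the problem and Section \ref{sec:MS} derives
formula \eqref{eq:key}. Section \ref{sec:IO} contains the theorem, its proof and
two corollaries. Section \ref{sec:Ex} gives two examples.

\section{Problem formulation}
\label{sec:PF}

All objects are $C^\infty$-smooth. The indices $i,j,k$ run from $1$ to $n$ and
are summed when repeated, the indices $\ell,r,s$ run from $1$ to $m$, and
$\partial_i=\partial/\partial x^i$. Let $x$ be local coordinates on an
$n$-dimensional manifold $Q$, and let $(x,v)$ be the induced coordinates on
$\T Q$. We study the system
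\begin{equation}
\label{eq:ms}
\tag{$\mathcal{MSO}$}
\dot x^i=v^i,\qquad
\dot v^i=-\Gamma^i_{jk}(x)v^jv^k+e^i(x)+\sum_{r=1}^m g_r^i(x)u_r,\qquad
y_\ell=h_\ell(x),
\end{equation}
where $\Gamma^i_{jk}=\Gamma^i_{kj}$, and $e=e^i\partial_i$ and
$g_r=g_r^i\partial_i$ are vector fields on $Q$. Two kinds of transformations
are allowed:
\begin{enumerate}[(i)]
\item mechanical diffeomorphisms
\begin{equation}
\label{eq:diff}
\ti x=\phi(x),\qquad \ti v=\frac{\partial\phi}{\partial x}(x)\,v,
\end{equation}
where $\phi$ is a change of coordinates on $Q$;
\item mechanical feedback
\begin{equation}
\label{eq:feed}
u_r=v^T\gamma^r(x)v+\alpha^r(x)+\sum_{s=1}^m\beta^r_s(x)\ti u_s,
\end{equation}
where the matrices $\gamma^r$ are symmetric and $\beta=(\beta^r_s)$ is
invertible.
\end{enumerate}
Following \cite{NR}, we call the MIOLD-problem \emph{solvable around $x_0$} if
there are such transformations, defined for $x$ near $x_0$ and for all $v$, and
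positive integers $\nu_1,\ldots,\nu_m$, for which the transformed system is
\begin{equation}
\label{eq:md}
\tag{$\mathcal{MIOLD}$}
\begin{aligned}
&y_\ell=\ti x^0_\ell,\qquad
\dot{\ti x}^q_\ell=\ti v^q_\ell\quad(0\leq q\leq\nu_\ell-1),\\
&\dot{\ti v}^q_\ell=\ti x^{q+1}_\ell\quad(0\leq q\leq\nu_\ell-2),\qquad
\dot{\ti v}^{\nu_\ell-1}_\ell=\ti u_\ell,\\
&\dot{\ti x}_{m+1}=\ti v_{m+1},\qquad
\dot{\ti v}_{m+1}=-\ti v^T\ti\Gamma(\ti x)\ti v+\ti e(\ti x)+\ti G(\ti x)\ti u .
\end{aligned}
\end{equation}
Here the possibly empty vector $\ti x_{m+1}$ collects the remaining coordinates
on $Q$, and $\ti\Gamma,\ti e,\ti G$ are arbitrary. We number each chain from
$0$, whereas \cite{NR} numbers it from $1$.

\section{Mechanical control systems}
\label{sec:MS}

The functions $\Gamma^i_{jk}$ are the Christoffel symbols of a symmetric affine
connection $\nabla$ on $Q$, not necessarily metric, and the dynamics of
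\eqref{eq:ms} is $\nabla_{\dot x}\dot x=e+\sum_r g_ru_r$; see \cite{BL}. For a
function $f$ on $Q$, the covariant derivative of $df$ is the symmetric bilinear
form
\begin{equation}
\label{eq:hess}
\nabla df=\left(\partial_j\partial_kf-\Gamma^i_{jk}\,\partial_if\right)
dx^j\otimes dx^k .
\end{equation}
This formula may be taken as a definition, and we use nothing else about
$\nabla$.

A dot denotes the derivative along \eqref{eq:ms}, regarded as a function of the
independent variables $(x,v,u)$. Thus $\dot f=\partial_if\,v^i$ and
$\ddot f=\partial_j\partial_kf\,v^jv^k+\partial_if\,\dot v^i$. Substituting
$\dot v^i$ gives
\begin{equation}
\label{eq:key}
\ddot f=\nabla df(v,v)+L_ef+\sum_{r=1}^m u_r\,L_{g_r}f .
\end{equation}
The three terms are quadratic in $v$, independent of $(v,u)$, and linear in
$u$, respectively. Since a symmetric bilinear form is determined by its
quadratic form, any two functions $f,f^+$ of $x$ satisfy
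\begin{equation}
\label{eq:link}
\ddot f=f^+\ \text{ for all }(x,v,u)
\quad\Longleftrightarrow\quad
\nabla df=0,\quad L_ef=f^+,\quad L_{g_r}f=0\ \text{ for all }r .
\end{equation}

\section{Main result}
\label{sec:IO}

\begin{definition}[\cite{NR}]
\label{def:half}
Let $\nu_1,\ldots,\nu_m$ be positive integers. The system \eqref{eq:ms} has
\emph{vector relative half-degree} $(\nu_1,\ldots,\nu_m)$ around $x_0$ if
\begin{enumerate}[(i)]
\item $L_{g_r}L_e^qh_\ell=0$ near $x_0$, for all $\ell,r$ and
$0\leq q\leq\nu_\ell-2$;
\item the matrix $D$ with entries $D_{\ell r}=L_{g_r}L_e^{\nu_\ell-1}h_\ell$ is
invertible at $x_0$, and hence near $x_0$.
\end{enumerate}
\end{definition}

\begin{theorem}[Nowicki and Respondek {\cite[Theorem 1]{NR}}]
\label{thm:main}
The MIOLD-problem for \eqref{eq:ms} is solvable, locally around $x_0$ and
globally in $v$, if and only if
\begin{enumerate}[({MR}1)]
\item the system has a vector relative half-degree $(\nu_1,\ldots,\nu_m)$
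around $x_0$;
\item $\nabla(dL_e^qh_\ell)=0$ near $x_0$, for all $\ell$ and
$0\leq q\leq\nu_\ell-2$.
\end{enumerate}
The integers $\nu_\ell$ in \eqref{eq:md} are then those of (MR1).
\end{theorem}

\begin{proof}
In the coordinates \eqref{eq:diff} the system is $\dot{\ti x}=\ti v$,
$\dot{\ti v}=\ddot\phi$. The shape of the right-hand side of \eqref{eq:key} is
preserved when we substitute \eqref{eq:feed} and
$v=(\partial\phi/\partial x)^{-1}\ti v$, so the last line of \eqref{eq:md} is
automatic. The map $(x,v,u)\mapsto(\ti x,\ti v,\ti u)$ is bijective. Hence the
other lines say exactly that the components $\phi^q_\ell$ of $\phi$ satisfy,
identically in $(x,v,u)$,
\begin{gather}
\label{eq:chain}
\phi^0_\ell=h_\ell,\qquad
\ddot\phi^q_\ell=\phi^{q+1}_\ell\quad(0\leq q\leq\nu_\ell-2),\\
\label{eq:end}
\ddot\phi^{\nu_\ell-1}_\ell=\ti u_\ell .
\end{gather}

\emph{Necessity.} By \eqref{eq:link}, the identities \eqref{eq:chain} give
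$\phi^q_\ell=L_e^qh_\ell$ for $0\leq q\leq\nu_\ell-1$, item (i) of
Definition~\ref{def:half}, and (MR2). In \eqref{eq:end}, the matrix of
coefficients of $u$ is $D$ on the left, by \eqref{eq:key}, and $\beta^{-1}$ on
the right, by \eqref{eq:feed}. So $D$ is invertible, which is item (ii).

\emph{Sufficiency.} Put $\phi^q_\ell=L_e^qh_\ell$ for
$0\leq q\leq\nu_\ell-1$. Then \eqref{eq:chain} holds by \eqref{eq:link}. Take
\eqref{eq:end} as the definition of $\ti u$, that is,
\begin{equation}
\label{eq:u}
\ti u_\ell=\nabla d\phi^{\nu_\ell-1}_\ell(v,v)+L_e^{\nu_\ell}h_\ell+(Du)_\ell .
\end{equation}
Since $D$ is invertible, solving for $u$ gives a feedback of the form
\eqref{eq:feed}. It remains to show that the covectors $d\phi^q_\ell(x_0)$ are
independent, for then the inverse function theorem lets us complete the
$\phi^q_\ell$ to coordinates $\phi$ around $x_0$.

Suppose they are dependent. Then there are real constants $c_{\ell q}$, not all
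zero, such that
\[
f=\sum_{\ell,q}c_{\ell q}\,\phi^q_\ell\qquad\text{satisfies}\qquad df(x_0)=0 .
\]
Choose them so that the largest $q$ with some $c_{\ell q}\neq0$ is as large as
possible. Evaluating $df(x_0)$ on $g_r(x_0)$ and using (i), we get
$\sum_\ell c_{\ell,\nu_\ell-1}D_{\ell r}(x_0)=0$ for every $r$. By (ii), all
$c_{\ell,\nu_\ell-1}$ vanish, so $\nabla df=0$ by (MR2). By \eqref{eq:hess},
the second partial derivatives
$\partial_j\partial_kf=\Gamma^i_{jk}\partial_if$ then vanish at $x_0$ together
with the first ones. Therefore the differential of
\[
e^i\partial_if=L_ef=\sum_\ell\ \sum_{q\leq\nu_\ell-2}c_{\ell q}\,\phi^{q+1}_\ell
\]
also vanishes at $x_0$. This is the same kind of relation with every index $q$
raised by one, contrary to our choice.
\end{proof}

\begin{remark}
For an arbitrary function $f$, the equality $df(x_0)=0$ does not imply
$dL_ef(x_0)=0$: take $f(x)=x^2$, $e=\partial/\partial x$ and $x_0=0$ on the
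line. The textbook independence lemma \cite[Section 5.1]{Isi}, which holds
without (MR2), gets around this by pairing the differentials with the brackets
$\mathrm{ad}_e^qg_r$. The theorem needs independence only under (MR2), and
there the implication is true for the relevant $f$.
\end{remark}

The proof leaves no freedom in the observable part of the normal form.

\begin{corollary}
If the MIOLD-problem is solvable around $x_0$, then any two solutions have the
same integers $\nu_\ell$ and, near $x_0$, the same coordinates $\ti x^q_\ell$
and the same feedback.
\end{corollary}

\begin{proof}
By (MR1), $\nu_\ell-1$ is the least $q$ such that $L_{g_r}L_e^qh_\ell$ is not
identically zero near $x_0$ for some $r$. The necessity part gives
$\ti x^q_\ell=L_e^qh_\ell$, and then \eqref{eq:end} forces \eqref{eq:u}.
\end{proof}

Formula \eqref{eq:key} also relates the mechanical problem to the classical
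one. Write \eqref{eq:ms} in the form \eqref{eq:cs}, with $z=(x,v)$.

\begin{corollary}
\label{cor:rho}
The MIOLD-problem is solvable around $x_0$ with integers $\nu_1,\ldots,\nu_m$
if and only if, for $x$ near $x_0$ and all $v$, the system has vector relative
degree $(2\nu_1,\ldots,2\nu_m)$ and the functions $L_F^{2q}h_\ell$,
$0\leq q\leq\nu_\ell-1$, do not depend on $v$. In that case $\mathbb{D}=D$.
\end{corollary}

\begin{proof}
For a function $f$ of $x$ we have $L_{G_r}f=0$ and, by \eqref{eq:key},
\[
L_F^2f=\nabla df(v,v)+L_ef,\qquad L_{G_r}L_Ff=L_{g_r}f .
\]
By induction on $q$, the first identity shows that (MR2) holds if and only if
the functions $L_F^{2q}h_\ell$, $0\leq q\leq\nu_\ell-1$, do not depend on $v$,
and that they then equal $L_e^qh_\ell$. In that case
$L_{G_r}L_F^{2q}h_\ell=0$ and $L_{G_r}L_F^{2q+1}h_\ell=L_{g_r}L_e^qh_\ell$ for
these $q$. So (MR1) says exactly that the vector relative degree is
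$(2\nu_1,\ldots,2\nu_m)$, with $\mathbb{D}=D$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}
\label{sec:Ex}

The proof gives a test that uses only the equations of motion. Differentiate
each output twice, and repeat as long as the result is a function of $x$ alone.
The problem is solvable exactly when every output eventually produces the
controls and their coefficient matrix is invertible at $x_0$.

\subsection{The Inertia Wheel Pendulum}

Take the model and the output of \cite[Section 5.1]{NR}, with positive
constants $m_0,m_d,J_2$:
\[
\ddot x^1=\frac{m_0\sin x^1-u}{m_d},\qquad
\ddot x^2=-\frac{m_0\sin x^1}{m_d}+\frac{m_d+J_2}{J_2m_d}\,u,\qquad
y=\frac{m_d+J_2}{J_2}\,x^1+x^2 .
\]
Then $\ddot y=(m_0/J_2)\sin x^1$ is a function of $x$ alone, and
\[
y^{(4)}=\frac{m_0}{J_2}\left(-(v^1)^2\sin x^1
+\frac{m_0\sin x^1-u}{m_d}\cos x^1\right).
\]
So the problem is solvable, with $\nu_1=2$, wherever $\cos x^1\neq0$. The new
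configurations are $y$ and $\ddot y$, and the new control is $y^{(4)}$.

\subsection{A linear input-output relation that is not mechanical}

Consider
\[
\ddot x^1=x^2,\qquad \ddot x^2=u,\qquad \ddot x^3=0,\qquad y=x^1+(x^3)^2 .
\]
Here $\ddot y=x^2+2(v^3)^2$ and $y^{(4)}=u$. The input-output relation is
already linear, the relative degree is $4$, and (MR1) holds with $\nu_1=2$.
Since $\ddot y$ depends on $v$, the MIOLD-problem is not solvable around any
point. Hence the independence of $v$ cannot be dropped from
Corollary~\ref{cor:rho}.

\section{Conclusions}

We have proved the theorem of \cite{NR}, under its original hypotheses, from
the chain rule and linear algebra. Each link $\ddot\phi^q_\ell=\phi^{q+1}_\ell$
of the normal form is an identity between polynomials in $(v,u)$. Its constant
term determines the next coordinate, its linear term gives item (i) of
Definition~\ref{def:half}, and its quadratic term gives (MR2). The ends of the
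chains determine the feedback. The same conditions then force the coordinates
to be independent.

\end{document}
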